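\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym,array,fullpage}

\newcommand{\reals}{{\mathbb{R}}}
\newcommand{\red}{{\mathcal{R}}}
\newcommand{\model}{{\mathcal{M}}}
\newcommand{\mstar}{{\mu^*}}
\newcommand{\mmstar}{{M_{\mu^*}}}
\newcommand{\cov}{\textnormal{\rm cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip \labelsep {\bfseries #1}]}{\qed\end{trivlist}}

\begin{document}
\title{Necessary and Sufficient Conditions for the Logarithmic Redundancy of Prequential Maximum Likelihood Codes}
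\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the prequential maximum likelihood code for a regular exponential family $\model$, of any dimension, has redundancy $\frac12c\ln n+O(1)$ on i.i.d.\ data from a distribution $P$ that need not lie in $\model$. Earlier results give sufficient conditions, which involve at least three moments of $P$ and a growth restriction on $\model$. We give a condition that is necessary and sufficient for the formula to hold for every initialization of the code. It follows from an approximation of the redundancy by an explicit expectation over a \emph{single} outcome, which is valid for every $\model$ whenever $P$ has finite KL divergence from it. For the Poisson, geometric, exponential and full multivariate normal families, the formula holds if and only if the sufficient statistic satisfies $E_P[|X|^2\ln^+|X|]<\infty$.
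\end{abstract}

\section{Introduction}\label{sec:intro}
The prequential maximum likelihood (ML) code of Dawid \cite{Dawid84} and Rissanen \cite{Rissanen84} encodes each outcome with the element of a model $\model$ that best fits the preceding outcomes. It is used in sequential prediction, in MDL model selection and in the construction of e-values. Gr\"unwald and de Rooij \cite{GdR} discovered that it is sensitive to misspecification. For a one-parameter exponential family and i.i.d.\ data from $P$, they showed that its redundancy is $\frac12c\ln n+O(1)$, where $c$ is the ratio of the true variance to the variance under the best approximation to $P$ in $\model$. Hao and Gr\"unwald \cite{HaoG} have since obtained the multivariate formula. Both results assume moments of $P$ beyond the second, together with a bound on the growth of the KL divergence within $\model$.

Here we find out what is really needed. We treat all regular exponential families, and all $P$ whose mean lies in the mean value parameter space. We show that a single condition separates two kinds of behavior. If it holds, the redundancy is approximated by an explicit quantity $G(n)$; when the growth is logarithmic, the difference between the two converges. If it fails, there are initializations of the code for which the redundancy is not even $O(n/\ln^2n)$.

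\paragraph{Relevance}
The result has three main consequences.
\begin{description}
\item[1. Arbitrary families] Growth restrictions on $\model$ can be dispensed with. The formula $\frac12c\ln n+O(1)$ holds for every regular family if $E_P[|X|^2\ln^+|X|]$ is finite and the log-likelihood ratio of $P$ to its best approximation has a second moment.
\item[2. Exact moment conditions] For the standard families we identify the weakest moment assumption under which the formula is true.
\item[3. Other growth rates] For heavier tails we can compute what replaces the formula. Examples include a negative term of order $\ln\ln n$, and polynomial growth with an explicit constant.
\end{description}

\paragraph{Contents}
Section~\ref{sec:informal} explains the result and compares it with earlier work. Section~\ref{sec:formal} states it formally (Theorem~\ref{thm:main}), with two corollaries and a sketch of the proof. Section~\ref{sec:regret} concerns expected regret, and Section~\ref{sec:consequences} works out examples. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, from lemmas that are established in Section~\ref{sec:blocks}. Sections~\ref{sec:proofcor} and~\ref{sec:proofregret} contain the remaining proofs.

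\section{Main Result, Informally}\label{sec:informal}
Let $\model=\{M_\mu\}$ be a $k$-dimensional exponential family, parameterized by the mean of its sufficient statistic $X$, and let $\mstar=E_P[X]$. After $i$ outcomes the prequential ML code $U$ predicts with $M_{\hat\mu_i}$. Here $\hat\mu_i$ is the average of $X_1,\dots,X_i$ and an artificial outcome $x_0$ of weight $n_0>0$. The redundancy relative to $\mmstar$ is
\[
\red_U(n)=\sum_{i=0}^{n-1}E_P\big[D(\mmstar\|M_{\hat\mu_i})\big],
\]
and the formula under study is
\begin{equation}\label{eq:formula}
\red_U(n)=\frac c2\ln n+O(1),\qquad c=\mathrm{tr}\big((\cov_{\mmstar}X)^{-1}\cov_PX\big).
\end{equation}
It is usually derived by replacing the divergence by a quadratic. The assumptions then serve to bound the Taylor remainder.

We keep the divergence and simplify the sample instead. If $i-1$ outcomes were equal to $\mstar$ and the remaining one to $X$, their average would be $\mstar+(X-\mstar)/i$. Charging each of the $i$ outcomes the loss that it would cause in this way leads to
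\begin{equation}\label{eq:G}
G(n):=\sum_{i=2}^{n-1}i\,E_P\Big[D\big(\mmstar\,\big\|\,M_{\mstar+(X-\mstar)/i}\big)\Big].
\end{equation}
Our theorem implies the following. \emph{The redundancy is $O(\ln n)$ for all $(x_0,n_0)$ if and only if Condition~\ref{cond} below holds and $G(n)=O(\ln n)$. In that case $\red_U(n)-G(n)$ converges.} Condition~\ref{cond} holds, for instance, whenever $D(P\|\mmstar)<\infty$.

\begin{example}\label{ex:loglog}\rm
Let $\model$ be the Poisson family, and let $P(X=j)=Aj^{-3}(\ln j)^{-2}$ for all large $j$, with $A>0$. The variance of $P$ is finite, so (\ref{eq:formula}) makes sense, but it is false. We will see that
\[
\red_U(n)=\frac c2\ln n-\frac{A}{2\mstar}\ln\ln n+O(1).
\]
The Poisson divergence in (\ref{eq:G}) grows only linearly in $X$. An outcome much larger than $i$ therefore costs less at time $i$ than its contribution to the variance suggests.
\end{example}

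\paragraph{Related Work}
Theorem~1 of \cite{GdR} gives (\ref{eq:formula}) for $k=1$, assuming at least four moments and polynomial bounds on the fourth derivative of the divergence. The closest later work is that of Hao and Gr\"unwald \cite{HaoG}. Their analysis of plug-in e-values yields the coefficient in (\ref{eq:formula}) for general $k$, with an $O(1)$ remainder. It relies on their Condition~3, which requires $m$ moments for an odd $m\ge3$ and a further condition on the divergence. The trace formula itself is thus known. What is new here is the approximation (\ref{eq:G}), the converse, the exact moment threshold and the removal of growth restrictions.

Gr\"unwald and Kot{\l}owski \cite{GK} show, for $k=1$, that no other in-model estimator improves on the coefficient, except on a null set of means. The papers \cite{GK,KGR,KG} recover the optimal coefficient by predicting with distributions outside the model. Le Priol et al.\ \cite{LePriol} discuss the asymptotic risk $k/(2n)$ of $\hat\mu_n$ for $P\in\model$, and ask for finite-sample bounds. Our constants are not explicit, so we do not answer that question.

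Several of our tools are classical. We use a telescoping argument in the style of Lindeberg; for expansions of expectations of smooth functions under moment conditions, see \cite{GotzeHipp}. We also use the principle that large deviations of heavy-tailed sums are caused by one big jump \cite{Nagaev}, and the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. The comparison of half-space probabilities with the Cram\'er transform is familiar in convex geometry \cite{BGP}. Deviation bounds for general well-specified families, akin to (\ref{eq:nulltail}) below, are obtained by a different method in \cite{CSMG}.

\section{Main Result, Formally}\label{sec:formal}
\paragraph{Notational Conventions}
Codelengths are in nats, $|\cdot|$ is the Euclidean norm, $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$. Expectations without a subscript refer to i.i.d.\ sampling from $P$, and $E[V;\mathcal A]$ means $E[V\ind_{\mathcal A}]$. The letter $C$ denotes a finite positive constant that may change from line to line. It may depend on $\model$, $P$, $x_0$ and $n_0$, as may the meaning of `large $n$'.

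\paragraph{Exponential Families}
Let $Z$ denote an outcome and let $X=X(Z)$ take values in $\reals^k$.

\begin{definition}[Regular exponential family]
The exponential family with sufficient statistic $X$ and $\sigma$-finite carrier measure $\nu$ consists of the distributions with $\nu$-density proportional to $e^{\ip{\eta}{X}}$, for all $\eta$ such that this function is integrable. We call it \emph{regular} if the set of these $\eta$ is nonempty and open, and $X$ is not $\nu$-almost everywhere confined to a hyperplane.
\end{definition}
For a regular family, the map from $\eta$ to the mean of $X$ is a smooth diffeomorphism onto the interior $\Theta_\mu$ of the closed convex hull of the support of $X$ \cite{BN,Brown}. We write $M_\mu$ for the member with mean $\mu$. Our \emph{standing assumptions} are that $\model$ is regular, that $X$ lies $P$-almost surely in the closure of $\Theta_\mu$, and that $\mstar=E[X]$ exists and lies in $\Theta_\mu$. We do not assume that $P$ has a density.

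\begin{definition}[Prequential ML code \cite{GdR}]
Given an \emph{initialization} $x_0\in\Theta_\mu$, $n_0>0$, the code $U$ assigns length $-\ln M_{\hat\mu_n}(Z_{n+1})$ to outcome $n+1$, where
\[
\hat\mu_n=\frac{n_0x_0+\sum_{i=1}^nX_i}{n+n_0}\in\Theta_\mu .
\]
\end{definition}
It is convenient to center everything at $\mstar$. Put
\[
Y=X-\mstar,\quad y_0=x_0-\mstar,\quad \Omega=\Theta_\mu-\mstar,\quad S_n=\sum_{i=1}^nY_i,\quad \delta_n=\hat\mu_n-\mstar .
\]
Let $\psi(\theta)=\ln E_{\mmstar}[e^{\ip{\theta}{Y}}]\ge0$, and let $\Phi(y)=\sup_\theta\{\ip{\theta}{y}-\psi(\theta)\}\in[0,\infty]$ be its convex conjugate. On $\Omega$ the function $\Phi$ is smooth with positive definite Hessian, and $\nabla\Phi$ is the inverse of $\nabla\psi$. We have $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $I:=\nabla^2\Phi(0)=(\cov_{\mmstar}X)^{-1}$. For $y\in\Omega$, the two KL divergences are
\begin{equation}\label{eq:F}
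D(M_{\mstar+y}\|\mmstar)=\Phi(y),\qquad
F(y):=D(\mmstar\|M_{\mstar+y})=\psi(\nabla\Phi(y))=\ip{\nabla\Phi(y)}{y}-\Phi(y).
\end{equation}
Outside $\Omega$ we set $F=\infty$.

After the carrier is canceled, the excess codelength of $U$ over $\mmstar$ on outcome $i+1$ is $F(\delta_i)-\ip{\nabla\Phi(\delta_i)}{Y_{i+1}}$. Its conditional mean given the past is $F(\delta_i)$. As in \cite{GdR}, the relative redundancy is therefore
\begin{equation}\label{eq:red}
\red_U(n)=\sum_{i=0}^{n-1}r_i,\qquad r_i:=E[F(\delta_i)].
\end{equation}
If $r_i<\infty$, the excess codelength is integrable by Lemma~\ref{lem:geometry}(i). If some $r_i$ is infinite, we take (\ref{eq:red}) as the definition. Finally, for $t>1$ we define the nonincreasing functions
\[
g(t):=E[F(Y/t)],\qquad v(t):=t\,E[\Phi(Y/t)],
\]
so that $G(n)=\sum_{i=2}^{n-1}i\,g(i)$.

\begin{theorem}[Main result]\label{thm:main}
Let $\model$ and $P$ satisfy the standing assumptions.
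\begin{enumerate}
\item Suppose Condition~\ref{cond} below holds. Then $v(t)\to0$ as $t\to\infty$. For every initialization, $\red_U(n)$ and $G(n)$ are finite and
\begin{equation}\label{eq:main}
\red_U(n)=G(n)+O\Big(1+\sum_{i=2}^nv(i)^{6/5}\Big).
\end{equation}
\item If, in addition, either $\red_U(n)$ or $G(n)$ is $O(\ln n)$, then $E|X|^2<\infty$ and $\red_U(n)-G(n)$ converges to a finite limit.
\item Suppose Condition~\ref{cond} fails. Then for every $x_0$ and all sufficiently small $n_0>0$ we have $\sum_n\red_U(n)/n^2=\infty$. If part (b) of the condition fails, then moreover $\red_U(n)\ge3^n$ for infinitely many $n$.
\end{enumerate}
In particular, (\ref{eq:formula}) holds for every initialization if and only if Condition~\ref{cond} holds and $G(n)=\frac c2\ln n+O(1)$.
\end{theorem}

\begin{condition}\label{cond}\mbox{}
\begin{itemize}
\item[(a)] $E[\Phi(Y/(1+\epsilon))]<\infty$ for every $\epsilon>0$.
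\item[(b)] For every $K>0$ there is an $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $s\ge1$, and $H$ is an open half-space such that $\Phi(y/(1+\epsilon))>s$ for all $y\in H$, then $P(Y\in H)\le2s^{-K\epsilon}$.
\end{itemize}
\end{condition}
Part (a) limits the damage done by one extreme outcome. Part (b) limits the damage done by a long run of outcomes that are all extreme in the same direction. Both parts follow from
\begin{equation}\label{eq:simple}
\ln^+E[\Phi(Y/(1+\epsilon))]=o(1/\epsilon)\qquad(\epsilon\downarrow0).
\end{equation}
Indeed, if $A_\epsilon$ denotes this expectation and $K\epsilon\le1$, then Markov's inequality gives $P(Y\in H)\le\min(1,A_\epsilon/s)\le A_\epsilon^{K\epsilon}s^{-K\epsilon}$, and $A_\epsilon^{K\epsilon}\le2$ for small $\epsilon$.

The first corollary makes no assumption on the family.

\begin{corollary}[Arbitrary families]\label{cor:any}
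If $D(P\|\mmstar)<\infty$, then Condition~\ref{cond} holds. If moreover $E[|X|^2\ln^+|X|]<\infty$ and $E[(\ln\frac{dP}{d\mmstar})^2]<\infty$, then $\red_U(n)-\frac c2\ln n$ converges for every initialization. In particular, $\red_U(n)-\frac k2\ln n$ converges whenever $P\in\model$.
\end{corollary}

The second assumes only moments of $P$. Say that $\model$ has \emph{growth order $p>1$} if, for some $q\ge0$,
\begin{equation}\label{eq:growth}
F\big(y/(1+\epsilon)\big)\le C\epsilon^{-q}(1+|y|^p)\qquad\text{for all }y\in\overline\Omega,\ 0<\epsilon\le1 .
\end{equation}
Write $Q=Y^\top IY$, so that $c=E[Q]$.

\begin{corollary}[Families of polynomial growth]\label{cor:poly}
Let $\model$ have growth order $p$, and fix any initialization.
\begin{enumerate}
\item Let $p<2$. Then $\red_U(n)=O(\ln n)$ if and only if $E|X|^2<\infty$, and in that case
\begin{equation}\label{eq:second}
\red_U(n)=\frac c2\ln n-\frac12E\big[Q\ln^+\min(|Y|,n)\big]+\mathrm{const}+o(1)=\frac c2\ln n+o(\ln n).
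\end{equation}
Thus (\ref{eq:formula}) holds if and only if $E[|X|^2\ln^+|X|]<\infty$.
\item Let $p\ge2$. If $E[|X|^p+|X|^2\ln^+|X|]<\infty$, then $\red_U(n)-\frac c2\ln n$ converges.
\end{enumerate}
\end{corollary}
Figure~\ref{fig:list} lists some growth orders. Part~2 contains Theorem~1 of \cite{GdR}. That theorem assumes $j\ge4$ moments, and that the fourth derivative of $F$ is $O(|y|^{j-6})$ at an infinite end of $\Omega$ and polynomially bounded in the inverse distance to a finite end. Four integrations give (\ref{eq:growth}) with $p=j-1$.

\begin{figure}[t]
\begin{center}
\setlength{\extrarowheight}{7pt}
\begin{tabular}{l|c|c|}
 & $D(\mmstar\|M_\mu)$ & growth order\\[3pt]\hline
Poisson & $\mstar\ln\frac{\mstar}{\mu}+\mu-\mstar$ & any $p>1$\\
Geometric & $\mstar\ln\frac{\mstar}{\mu}+(\mstar+1)\ln\frac{\mu+1}{\mstar+1}$ & any $p>1$\\
Gamma (fixed shape $\alpha$) & $\alpha\big(\frac{\mstar}{\mu}-1+\ln\frac{\mu}{\mstar}\big)$ & any $p>1$\\
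Normal (free mean and covariance) & see Section~\ref{sec:consequences} & any $p>1$\\
Normal (fixed covariance) & $\frac12(\mu-\mstar)^\top I(\mu-\mstar)$ & $p=2$\\[4pt]\hline
\end{tabular}
\caption{\label{fig:list}Growth orders of some families. The exponential family and the normal family with fixed mean are the cases $\alpha=1$ and $\alpha=1/2$ of the third row.}
\end{center}
\end{figure}

\paragraph{Brief Proof Sketch}
The aim is to compare $r_n$ with $n\,g(n)$. We split $F$ into a smooth bounded part and a part that vanishes near $0$. The first is handled by adding the outcomes one at a time. The second is mainly due to samples with a single outcome of size at least of order $n$. The other outcomes then perturb $\delta_n$ slightly. Since we have no bound on the derivatives of $F$, we absorb this perturbation into a small \emph{dilation} of the argument (Lemma~\ref{lem:stable}). A dilation shifts the time $t$ in $g(t)$. As $g$ is monotone, the resulting errors telescope when summed over $n$.

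It remains to show that all other samples are negligible, although $F$ may grow arbitrarily fast. We do so separately at each level $s$, measuring outcomes by the gauge of the convex set $\{\Phi\le s\}$ (Lemmas~\ref{lem:typical} and~\ref{lem:atypical}). For the converse we exhibit samples that make the redundancy large: one extreme outcome if (a) fails, and a run of outcomes in one half-space if (b) fails.

\section{Redundancy vs.\ Regret}\label{sec:regret}
The expected regret compares $U$ with the element of $\model$ that is best in hindsight. It equals $\red_U(n)+d(n)$, where
\[
d(n)=E\Big[\sup_\mu\ln\frac{M_\mu(Z^n)}{\mmstar(Z^n)}\Big]=n\,E[\Phi(S_n/n)].
\]
Gr\"unwald and de Rooij proved that $d(n)\to c/2$ when $k=1$ and $X$ has finite range, and conjectured an extension to other sample spaces. Hao and Gr\"unwald \cite{HaoG} treat this term for multivariate families, under a condition dual to their plug-in condition. Our method gives a dichotomy. Let
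\begin{equation}\label{eq:T}
T(n):=\sum_{i=2}^{n-1}i\,E\big[F(Y/i);\,|Y|>i\big]
\end{equation}
be the part of $G(n)$ that is due to large outcomes.

\begin{theorem}\label{thm:regret}
Suppose that Condition~\ref{cond}(a) holds, $E|X|^2<\infty$ and $T(n)$ is bounded. Then either $d(n)=\infty$ for every $n$, or $d(n)\to c/2$.
\end{theorem}
As Section~\ref{sec:proofcor} shows, these hypotheses hold whenever Corollary~\ref{cor:any} or~\ref{cor:poly} asserts logarithmic redundancy. For the families in the first four rows of Figure~\ref{fig:list}, a finite second moment is enough. The first alternative does occur, for example if $\model$ is the family of exponential distributions and $P$ has an atom at $0$.

\section{Consequences}\label{sec:consequences}
\paragraph{The Multivariate Normal Family}
Let $\model$ consist of all nondegenerate normal distributions on $\reals^d$, so that $X$ lists the entries of $Z$ and the distinct entries of $ZZ^\top$. After an affine change of coordinates, $\mmstar=N(0,\mathrm{Id})$. A point in the closure of $\Theta_\mu$ is a pair $(a,A)$ with $A\succeq aa^\top$. Shrinking it towards $\mstar$ by the factor $\lambda=1/(1+\epsilon)$ gives the normal distribution with mean $\lambda a$ and covariance
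\[
\Sigma=\lambda A+(1-\lambda)\mathrm{Id}-\lambda^2aa^\top\succeq(1-\lambda)(\mathrm{Id}+\lambda aa^\top).
\]
Twice the divergence in (\ref{eq:growth}) is therefore
\[
\mathrm{tr}\,\Sigma^{-1}+\lambda^2a^\top\Sigma^{-1}a-d+\ln\det\Sigma\ \le\ \frac{d+1}{1-\lambda}+d\ln(1+\|A\|).
\]
So every $p>1$ is a growth order. By Corollary~\ref{cor:poly}, the redundancy is $O(\ln n)$ exactly when $E|Z|^4<\infty$, and (\ref{eq:formula}) holds exactly when $E[|Z|^4\ln^+|Z|]<\infty$. For comparison, a third moment of $X$ amounts to a sixth moment of $Z$.

\paragraph{Heavy Tails}
In Example~\ref{ex:loglog} we have $Q=Y^2/\mstar$, and
\[
E[Q\ln^+\min(|Y|,n)]=\frac A{\mstar}\Big(\sum_{j=2}^n\frac1{j\ln j}+\ln n\sum_{j>n}\frac1{j\ln^2j}\Big)+O(1)=\frac A{\mstar}\ln\ln n+O(1).
\]
The expansion announced there now follows from (\ref{eq:second}).

Theorem~\ref{thm:main} also applies when the variance is infinite. Keep the Poisson family, and let $P(X>x)\sim Ax^{-\alpha}$ with $1<\alpha<2$. Condition~\ref{cond} holds by (\ref{eq:vpoly}) below, with $1<p<\alpha$. Since $F'(y)=y/(\mstar+y)$, dominated convergence gives
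\[
g(t)=\int_0^\infty F'(y)P(Y>ty)\,dy+O(t^{-2})\sim At^{-\alpha}\int_0^\infty\frac{y^{1-\alpha}}{\mstar+y}\,dy .
\]
By (\ref{eq:vint}) below, $v(t)=O(t^{1-\alpha})$. The error in (\ref{eq:main}) is thus $o(n^{2-\alpha})$, and
\[
\red_U(n)\sim\frac{\pi A\,(\mstar)^{1-\alpha}}{(2-\alpha)\sin(\pi(2-\alpha))}\;n^{2-\alpha}.
\]

\paragraph{Failure on Bounded Data}
No moment assumption can replace Condition~\ref{cond}(b). Let $X=Z$, let $\nu$ have density $\exp(-\exp(x^{-2}))$ on $(0,1]$, and let $P$ be uniform on $(0,1]$. Since $Y$ is bounded, (a) holds and $G(n)=\frac c2\ln n+O(1)$ (Proposition~\ref{prop:G}). For small $\epsilon$, consider the half-line $H=\{y<\epsilon-\frac12\}$, which has probability $\epsilon$. On $H$ we have $\Phi(y/(1+\epsilon))\ge D(M_{2\epsilon}\|M_{1/2})$.

The event $X\le4\epsilon$ has probability at least $\frac12$ under $M_{2\epsilon}$, and at most $C\exp(-e^{1/(16\epsilon^2)})$ under $M_{1/2}$. By the data processing inequality, the divergence exceeds $s=e^{1/(17\epsilon^2)}$ for small $\epsilon$. Since $\epsilon>2s^{-\epsilon}$ for small $\epsilon$, part (b) fails with $K=1$. For small $n_0$ the redundancy is therefore exponentially large along a subsequence. By Corollary~\ref{cor:any}, such examples require $D(P\|\mmstar)=\infty$.

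\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\paragraph{Preliminaries}
The lemmas cited here are proved in Section~\ref{sec:blocks}. For $y\in\overline\Omega$ and $t>1$, (\ref{eq:F}) gives $\frac{d}{dt}[t\Phi(y/t)]=-F(y/t)$. Also $t\Phi(y/t)\to0$ as $t\to\infty$. Hence
\begin{equation}\label{eq:vint}
v(t)=\int_t^\infty g(u)\,du .
\end{equation}
The function $g$ is nonincreasing, because $F$ is nondecreasing along rays from $0$ (Lemma~\ref{lem:stable}). Under Condition~\ref{cond}(a) it follows that $v$ and $g$ are finite on $(1,\infty)$ and that $v(t)\to0$. Throughout the proofs we write
\[
L=64,\qquad w_n=v(n/L)+1/n\quad(n>L).
\]

\begin{proof}[Proof of part 1]
Every $r_n$ is finite by Lemma~\ref{lem:atypical}. Let $N$ be a large power of two, and put $\beta=w_N^{1/5}$ and $h=\lceil3\beta N\rceil\le N/2$. Note that $\beta N\ge N^{4/5}$. For $N\le n<2N$ we have $w_n\le w_N$ and
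\[
n-h\le(1-\beta)(n+n_0)\le(1+\beta)(n+n_0)\le n+h .
\]
Apply Lemma~\ref{lem:one} with $f=F$. By Lemma~\ref{lem:atypical}, the last term in its upper bound is exponentially small, hence at most $C\beta w_N$. We obtain
\[
n\,g(n+h)-C\beta w_N\le r_n\le n\,g(n-h)+C\beta w_N .
\]
The number $n\,g(n)$ lies between the same bounds. Summing over the block and telescoping,
\[
\sum_{n=N}^{2N-1}|r_n-n\,g(n)|\le2N\sum_{n=N}^{2N-1}\big(g(n-h)-g(n+h)\big)+CN\beta w_N\le4Nh\,g(N/2)+CN\beta w_N .
\]
By (\ref{eq:vint}), $g(N/2)\le4v(N/4)/N\le4w_N/N$. So the block contributes at most
\[
CNw_N^{6/5}\le CN^{-1/5}+C\sum_{N/(2L)<i\le N/L}v(i)^{6/5}.
\]
Adding the blocks gives
\begin{equation}\label{eq:abs}
\sum_{i=2}^{n-1}|r_i-i\,g(i)|\le C\Big(1+\sum_{i=2}^nv(i)^{6/5}\Big),
\end{equation}
which implies (\ref{eq:main}).
\end{proof}

\begin{proof}[Proof of part 2]
Suppose first that $\red_U(n)=O(\ln n)$. Lemma~\ref{lem:lower}(ii) gives $E|Y|^2<\infty$. Lemma~\ref{lem:lower}(i) then gives $n\,g(3n)\le4r_n+C/n$ for large $n$. As $g$ is finite and nonincreasing, $G(n)=O(\ln n)$.

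Now suppose that $G(n)=O(\ln n)$. Then
\[
v(n)\le\sum_{i\ge n}g(i)\le\sum_{j\ge0}\frac{G(2^{j+1}n)}{2^jn}=O\Big(\frac{\ln n}n\Big).
\]
The right side of (\ref{eq:abs}) is therefore bounded, so $\red_U(n)-G(n)$ converges. In particular $\red_U(n)=O(\ln n)$. Thus each of the two hypotheses implies the other, and both conclusions follow.
\end{proof}

\begin{proof}[Proof of part 3]
Let $B$ and $\rho$ be as in Lemma~\ref{lem:geometry}. Choose $A>1$ with $|y_0|/(A-1)\le\rho$, and put $a=An_0$. The point $S_n/(n+a)$ is a convex combination of $\delta_n$ and $-y_0/(A-1)$, with weights proportional to $n+n_0$ and $(A-1)n_0$. Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:recenter}
1+E[F(S_n/(n+a))]\le C(1+r_n).
\end{equation}

Suppose (a) fails, say $v(1+\epsilon)=\infty$, and let $n_0\le\epsilon/A$. Assume that $\sum_n\red_U(n)/n^2<\infty$. Then $\sum_nr_n/n<\infty$. Since $\sum_nn^{-2}E[|Y|^2;|Y|\le n]\le2E|Y|$, Lemma~\ref{lem:lower}(i) shows that $\int_t^\infty g<\infty$ for large $t$. By (\ref{eq:recenter}) with $n=1$, also $g(1+a)<\infty$. Monotonicity of $g$ and (\ref{eq:vint}) give $v(1+\epsilon)\le v(1+a)<\infty$, a contradiction.

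Suppose (b) fails for some $K$, and let $n_0\le1/(4KA)$. There are arbitrarily small $\epsilon$, with corresponding $s$ and $H$ as in (b), such that $P(Y\in H)>2s^{-K\epsilon}$. Put $n=\lfloor1/(2K\epsilon)\rfloor\ge1$. Then $a\le1/(4K)\le n\epsilon$. With probability at least $2^ns^{-1/2}$, all of $Y_1,\dots,Y_n$ lie in $H$. In that case $S_n/n\in H$, so $V=S_n/(n+a)$ satisfies
\[
\Phi(V)\ge\Phi\big(S_n/(n(1+\epsilon))\big)>s .
\]
Hence $E\sqrt{\Phi(V)}\ge2^n$. By (\ref{eq:F}) and Lemma~\ref{lem:geometry}(i), $\Phi(V)\le B|V|(1+F(V))$. The Cauchy--Schwarz inequality and (\ref{eq:recenter}) now yield
\[
4^n\le B\,E|Y|\,\big(1+E[F(V)]\big)\le C(1+r_n).
\]
This holds for infinitely many $n$, and $\red_U(n+1)\ge r_n$. Both claims follow.
\end{proof}

\section{Building blocks of the proof}\label{sec:blocks}
We first collect facts about the divergences, and then facts about sample averages. These are combined in Sections~\ref{sec:extreme} and~\ref{sec:one} to obtain the estimates for part~1 of the theorem. Section~\ref{sec:lower} gives the lower bounds for parts~2 and~3.

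\subsection{Results about the Divergences}
Put $\ell(y)=\min(|y|^2,|y|)$.

\begin{lemma}\label{lem:geometry}
Choose $B\ge1$ such that the ball $\{|y|\le1/B\}$ lies in $\Omega$ and $\Phi\le1$ on it. Put $\rho=1/(2B)$.
\begin{itemize}
\item[(i)] $|\theta|\le B(1+\psi(\theta))$ for all $\theta$. In particular, $|\nabla\Phi|\le B(1+F)$ on $\Omega$.
\item[(ii)] $F(y)\le\Phi(2y)$ for $y\in\Omega$.
\item[(iii)] $\Phi(y)\ge\ell(y)/C$ and $F(y)\ge\min(|y|^2,1)/C$ for all $y$.
\item[(iv)] $|F(y)-\frac12y^\top Iy|\le C|y|^3$ for $y\in\frac12\overline\Omega$ with $|y|\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take $y=\theta/(B|\theta|)$ in Fenchel's inequality $\ip{\theta}{y}\le\psi(\theta)+\Phi(y)$. For (ii), take $\theta=\nabla\Phi(y)$ to get $\Phi(2y)\ge2\ip{\theta}{y}-\psi(\theta)=2\Phi(y)+F(y)$.

By (\ref{eq:F}), $\nabla F(y)=\nabla^2\Phi(y)y$. So $F$ is nondecreasing along rays from $0$. Moreover, $F$ and $\Phi$ both have value $0$, gradient $0$ and Hessian $I$ at the origin. This gives (iii) near $0$, and it extends to all $y$ by convexity of $\Phi$ and monotonicity of $F$. Part (iv) is Taylor's theorem on a compact convex subset of $\Omega$.
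\end{proof}

The next lemma takes the place of bounds on higher derivatives.

\begin{lemma}\label{lem:stable}
Let $f\in\{F,\Phi\}$, $z\in\reals^k$ and $|u|\le\rho$. Every $y$ on the segment from $u$ to $z$ satisfies
\[
1+f(y)\le(1+4B|u|)\,(1+f(z)).
\]
In particular, $f$ is nondecreasing along rays from $0$.
\end{lemma}
\begin{proof}
For $f=\Phi$, convexity gives $\Phi(y)\le\Phi(z)+\Phi(u)\le\Phi(z)+B|u|$. For $f=F$ we may assume $z\in\Omega$. The function $x\mapsto F(x)-\ip{\nabla\Phi(x)}{u}$ has gradient $\nabla^2\Phi(x)(x-u)$, so it is nondecreasing along the segment from $u$ to $z$. With Lemma~\ref{lem:geometry}(i) this gives
\[
(1-B|u|)(1+F(y))\le(1+B|u|)(1+F(z)).
\]
The claim follows because $B|u|\le\frac12$.
\end{proof}

For $s\ge1$ define
\[
\Lambda_s=\Big\{\frac{\theta}{s+\psi(\theta)}:\psi(\theta)<\infty\Big\},\qquad N_s(y)=\sup_{l\in\Lambda_s}\ip{l}{y}.
\]
The function $N_s$ is sublinear, that is, subadditive and positively homogeneous. By Lemma~\ref{lem:geometry}(i), $0\le N_s(y)\le B|y|$. By the definition of $\Phi$,
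\begin{equation}\label{eq:gauge}
N_s(y)\le u\iff\Phi(y/u)\le s\qquad(u>0).
\end{equation}

\begin{lemma}\label{lem:net}
For $s\ge1$ and $0<\epsilon\le1$ there is a set $\Lambda_{s,\epsilon}\subset\Lambda_s$ of at most $C(s/\epsilon)^k$ points such that $N_s(y)\le(1+\epsilon)\max_{l\in\Lambda_{s,\epsilon}}\ip{l}{y}$ for all $y$.
\end{lemma}
\begin{proof}
Choose $r>0$ with $\psi\le1$ on $\{|\theta|\le r\}$. Then $N_s(y)\ge r|y|/(2s)$. Let $\Lambda_{s,\epsilon}$ be a maximal $r\epsilon/(4s)$-separated subset of $\Lambda_s$. Since $\Lambda_s$ lies in the ball of radius $B$, a volume comparison bounds its size as stated. The maximum over this set is at least $N_s(y)-r\epsilon|y|/(4s)\ge(1-\epsilon/2)N_s(y)$, and $(1+\epsilon)(1-\epsilon/2)\ge1$.
\end{proof}

\subsection{Results about Deviations of the Average}
Put $m(t)=tE[\ell(Y/t)]=E\min(|Y|^2/t,|Y|)$. This decreases to $0$, because $E|Y|<\infty$. By Lemma~\ref{lem:geometry}(iii), $m(n)\le Cv(n)\le Cw_n$.

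\begin{lemma}\label{lem:dev}
Let $0<u\le1$.
\begin{itemize}
\item[(i)] $E[\ell(S_j/t)]\le6m(n)$ whenever $j\le n\le t$.
\item[(ii)] $P(\max_{j\le n}|S_j|>un)\le6m(n)/u^2$ and $nP(|Y|>un)\le m(n)/u^2$.
\item[(iii)] If $N$ is sublinear and $0\le N\le B|\cdot|$, then
\[
P\Big(N(S_n)>3un,\ \max_{i\le n}N(Y_i)\le un\Big)\le\big(6B^2m(n)/u^2\big)^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
The convex function $h(y)=\sqrt{1+|y|^2}-1$ satisfies $h\ge\ell/3$. Its gradient and Hessian have norm at most $1$, so $h(x+y)\le h(x)+\ip{\nabla h(x)}{y}+2\ell(y)$. Since $E[Y]=0$, induction gives $E[h(S_j/n)]\le2m(n)$ for $j\le n$. This implies (i). Part (ii) follows from Doob's inequality for the submartingale $h(S_j/n)$, and from Markov's inequality.

Part (iii) is the argument of \cite{HJ}. Let $\tau$ be the first $j$ with $N(S_j)>un$. On the event in question, $\tau\le n$ and $N(S_\tau)\le2un$, so $|S_n-S_\tau|>un/B$. Since $S_n-S_j$ is independent of $\{\tau=j\}$, the probability is at most $P(\max_{j\le n}|S_j|>un/B)^2$. Now use (ii).
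\end{proof}

Next we define an event that fails with exponentially small probability, however heavy the tails of $P$ are. Fix $b\ge1$ with $E[|Y|;|Y|>b]\le1/(100B)$, and put
\[
\Xi_n=B\Big|\sum_{i=1}^nY_i\ind_{\{|Y_i|\le b\}}\Big|+2\sum_{i=1}^n\ind_{\{|Y_i|>b\}},\qquad\Gamma_n=\{\Xi_n\le n/6\}.
\]

\begin{lemma}\label{lem:good}
There is a $\gamma>0$ such that, for each fixed $j\ge0$ and all large $n$, the conditional probability of $\Gamma_n^c$ given any $j$ of the variables $Y_1,\dots,Y_n$ is at most $e^{-\gamma n}$. On $\Gamma_n$, for every $s\ge1$,
\begin{equation}\label{eq:good}
N_s(S_n)\le\frac n6+\sum_{i=1}^nN_s(Y_i)\ind_{\{N_s(Y_i)>2\}} .
\end{equation}
\end{lemma}
\begin{proof}
Since $E[Y]=0$, we have $E[\Xi_n]\le3n/100+Bb\sqrt n$. Changing one $Y_i$ changes $\Xi_n$ by at most $b'=2Bb+2$. The bounded differences inequality \cite{McDiarmid} states that then $P(\Xi_n>E[\Xi_n]+x)\le\exp(-2x^2/(nb'^2))$ for $x>0$. So $P(\Xi_n>n/8)\le e^{-\gamma n}$ for some $\gamma>0$ and all large $n$. Replacing the $j$ given variables by independent copies changes $\Xi_n$ by at most $jb'$, which is below $n/24$ for large $n$. This proves the first claim.

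For (\ref{eq:good}), use subadditivity of $N_s$. The terms with $|Y_i|\le b$, together with the other terms that have $N_s(Y_i)\le2$, contribute at most $\Xi_n$.
\end{proof}

\subsection{Lemmas~\ref{lem:typical} and~\ref{lem:atypical}: Large Values of the Divergence}\label{sec:extreme}
On $\Gamma_n$, a large divergence can essentially be attributed to one outcome.

\begin{lemma}\label{lem:typical}
Assume Condition~\ref{cond}(a), and allow $n_0\ge0$. Let $J_n=\max_{i\le n}\Phi(LY_i/n)$. For large $n$,
\[
E\big[(\Phi(2\delta_n)-J_n-1)^+;\,\Gamma_n\big]\le Cw_n^{3/2}.
\]
\end{lemma}
\begin{proof}
For $n>L$ the variable $J_n$ is finite. The left side is at most $\int_1^\infty P(\mathcal E_s)\,ds$, where $\mathcal E_s=\Gamma_n\cap\{J_n\le s<\Phi(2\delta_n)\}$. By (\ref{eq:gauge}), on $\mathcal E_s$ we have $N_s(Y_i)\le n/L$ for all $i$, and $N_s(\delta_n)>\frac12$. The latter implies $N_s(S_n)>n/2-Bn_0|y_0|\ge n/3$ for large $n$, uniformly in $s$. Lemma~\ref{lem:dev}(iii) with $u=1/9$ gives
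\begin{equation}\label{eq:boundn}
P(\mathcal E_s)\le Cw_n^2 .
\end{equation}

We also need decay in $s$. Put $U_i=N_s(Y_i)\ind_{\{2<N_s(Y_i)\le n/L\}}$. By (\ref{eq:good}), $\sum_iU_i>n/6$ on $\mathcal E_s$. If $2\le u<N_s(y)$, then convexity and (\ref{eq:gauge}) give $2\Phi(y/2)\ge u\Phi(y/u)>us$. Letting $u\uparrow N_s(y)$ shows that $U_i\le2\Phi(Y_i/2)/s$, so $E[U_i]\le v(2)/s$. Since $s^x\le1+sx$ for $0\le x\le1$, we get $E[s^{LU_i/n}]\le1+Lv(2)/n$. By independence and Markov's inequality,
\begin{equation}\label{eq:bounds}
P(\mathcal E_s)\le e^{Lv(2)}s^{-L/6}\le Cs^{-8}.
\end{equation}
The geometric mean of (\ref{eq:boundn}) and (\ref{eq:bounds}), with weights $\frac34$ and $\frac14$, gives $P(\mathcal E_s)\le Cw_n^{3/2}s^{-2}$. Integrate over $s$.
\end{proof}

The complement of $\Gamma_n$ is the only place where Condition~\ref{cond}(b) is needed.

\begin{lemma}\label{lem:atypical}
Assume Condition~\ref{cond} and $n_0>0$. Then every $r_n$ is finite, and for large $n$,
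\[
E[F(\delta_n);\Gamma_n^c]\le Cn^{k+1}e^{-\gamma n/4}.
\]
\end{lemma}
\begin{proof}
Clearly $r_0=F(y_0)<\infty$, so let $n\ge1$. Choose $\kappa\in(0,1)$ with $y_0/\kappa\in\Omega$. Put $a=(1-\kappa)n_0/2$ and $V=\Phi(S_n/(n+a))$. For $\theta=\nabla\Phi(\delta_n)$ we have $\psi(\theta)=F(\delta_n)\le\ip{\theta}{\delta_n}$. Two applications of Fenchel's inequality give
\[
(n+n_0)F(\delta_n)\le\ip{\theta}{S_n}+n_0\ip{\theta}{y_0}\le(n+a)\big(F(\delta_n)+V\big)+\kappa n_0\big(F(\delta_n)+\Phi(y_0/\kappa)\big).
\]
Since $n_0-a-\kappa n_0=a>0$, this yields
\begin{equation}\label{eq:FV}
F(\delta_n)\le Cn(1+V).
\end{equation}
By convexity and (a), $E[V]\le E[\Phi(nY/(n+a))]<\infty$. Hence $r_n<\infty$.

Put $\lambda=2(k+4)/a$, and choose $K>\lambda$ with $1+2\lambda/(K-\lambda)\le e^{\gamma/2}$. Let $\epsilon_0$ be given by (b), and put $J=\max_{i\le n}\Phi(Y_i/(1+\epsilon_0))$. We claim that
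\begin{equation}\label{eq:claim}
P(J\le s<V)\le Cn^ke^{\gamma n/2}s^{-4}\qquad(s\ge1).
\end{equation}
On this event, $N_s(S_n)>n+a$ and $N_s(Y_i)\le1+\epsilon_0$ for all $i$. Apply Lemma~\ref{lem:net} with $\epsilon=a/(2n+a)$, so that $(1+\epsilon)(n+a/2)=n+a$. It shows that one of at most $C(ns)^k$ fixed vectors $l\in\Lambda_s$ satisfies $\ip{l}{S_n}>n+a/2$. For this $l$, the variables $U_i=\min\{\epsilon_0,(\ip{l}{Y_i}-1)^+\}$ have sum greater than $a/2$.

Now fix any nonzero $l\in\Lambda_s$ and define $U_i$ in this way. On the half-space $\{y:\ip{l}{y}>1+u\}$ we have $\Phi(y/(1+u))>s$, by (\ref{eq:gauge}). So (b) gives $P(U_i>u)\le2s^{-Ku}$ for $0<u<\epsilon_0$. For $u\ge\epsilon_0$ the probability is zero. Therefore
\[
E[s^{\lambda U_i}]=1+\int_0^\infty\lambda(\ln s)s^{\lambda u}P(U_i>u)\,du\le1+\frac{2\lambda}{K-\lambda}\le e^{\gamma/2}.
\]
Markov's inequality gives $P(\sum_iU_i>a/2)\le e^{\gamma n/2}s^{-k-4}$. A union bound over $l$ proves (\ref{eq:claim}).

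Finally, $V\le1+J+\int_1^\infty\ind_{\{J\le s<V\}}ds$. Bounding the maximum $J$ by a sum, and using (a) and Lemma~\ref{lem:good} with $j=1$, we get $E[J;\Gamma_n^c]\le Cne^{-\gamma n}$. By the Cauchy--Schwarz inequality and (\ref{eq:claim}),
\[
P\big(\{J\le s<V\}\cap\Gamma_n^c\big)\le Cn^{k/2}e^{-\gamma n/4}s^{-2}.
\]
So $E[1+V;\Gamma_n^c]\le Cn^ke^{-\gamma n/4}$, and (\ref{eq:FV}) completes the proof.
\end{proof}

\subsection{Lemma~\ref{lem:one}: Reduction to a Single Outcome}\label{sec:one}
\begin{lemma}\label{lem:one}
Assume Condition~\ref{cond}(a). Let either $f=F$ and $n_0>0$, or $f=\Phi$ and $n_0=0$. Write $t=n+n_0$. For large $n$ and all $\beta\in[w_n^{1/5},\rho]$,
\[
nE\Big[f\Big(\frac{Y}{(1+\beta)t}\Big)\Big]-C\beta w_n\ \le\ E[f(\delta_n)]\ \le\ nE\Big[f\Big(\frac{Y}{(1-\beta)t}\Big)\Big]+C\beta w_n+E[f(\delta_n);\Gamma_n^c],
\]
where $C$ does not depend on $n$ or $\beta$.
\end{lemma}
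\begin{proof}
Write $w=w_n\le1$. Let $s_0=\inf_{|y|\ge\rho/2}f(y)>0$. Choose a smooth function $\omega$ with $0\le\omega'\le1$, such that $\omega(s)=s$ for $s\le s_0/2$ and $\omega$ is constant on $[s_0,\infty]$. Put $f_0=\omega\circ f$ and $f_1=f-f_0$. Both are nonnegative, nondecreasing, $1$-Lipschitz functions of $f$. The function $f_0$ is smooth on $\reals^k$ and constant outside a ball. The function $f_1$ vanishes on $\{|y|\le4\sigma\}$ for some fixed $\sigma\in(0,\rho/L]$.

\emph{Step 1: the smooth part.} Put $\xi=Y/t$ and
\[
h(x)=E[f_0(x+\xi)]-f_0(x)=E\big[f_0(x+\xi)-f_0(x)-\ip{\nabla f_0(x)}{\xi}\big].
\]
The derivatives of $f_0$ of orders one to four are bounded. Differentiating the last expression in $x$ therefore shows that $\nabla h$ and $\nabla^2h$ are bounded by $CE[\ell(\xi)]\le Cw/n$. Hence $|h(x)-h(0)-\ip{\nabla h(0)}{x}|\le C(w/n)\ell(x)$.

Let $a_j=(n_0y_0+S_j)/t$ for $0\le j\le n$. By $E[S_j]=0$ and Lemma~\ref{lem:dev}(i),
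\[
|E[h(a_j)]-h(0)|\le C\frac wn\Big(\frac{n_0|y_0|}t+E[\ell(S_j/t)]\Big)\le C\frac{w^2}n .
\]
We have $E[f_0(a_{j+1})]-E[f_0(a_j)]=E[h(a_j)]$. Also $a_n=\delta_n$, $f_0(a_0)=O(n^{-2})$ and $h(0)=E[f_0(\xi)]$. Summing over $j<n$ gives
\begin{equation}\label{eq:smooth}
\big|E[f_0(\delta_n)]-nE[f_0(Y/t)]\big|\le Cw^2 .
\end{equation}

\emph{Step 2: samples with one large outcome.} For $i\le n$ put $z_i=\delta_n-Y_i/t$ and
\[
\mathcal A_i=\{|z_i|\le\beta^2,\ |Y_j|\le\sigma n\text{ for all }j\ne i\},\qquad
\mathcal B_i=\mathcal A_i\cap\{|Y_i|>\sigma n\},\qquad\mathcal B=\bigcup_{i\le n}\mathcal B_i .
\]
The events $\mathcal B_i$ are disjoint, and $\mathcal A_i$ is independent of $Y_i$. Since $\beta^2\ge n^{-2/5}$, we have $n_0|y_0|/t\le\beta^2/2$ for large $n$. Lemma~\ref{lem:dev}(ii) then gives
\begin{equation}\label{eq:Ai}
P(\mathcal A_i^c)\le Cw/\beta^4+Cw\le C\beta .
\end{equation}
Put $W_i=(1+\Phi(LY_i/n))\ind_{\{|Y_i|>\sigma n\}}$. Then
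\begin{equation}\label{eq:Wi}
nE[W_i]\le m(n)/\sigma^2+Lv(n/L)\le Cw .
\end{equation}
Let $u_i^-=Y_i/((1+\beta)t)$ and $u_i^+=Y_i/((1-\beta)t)$. Recall that $\beta\le\frac12$. By Lemma~\ref{lem:geometry}(ii) and monotonicity along rays, $f(u_i^\pm)\le\Phi(LY_i/n)$. Also $f_1(u_i^\pm)=0$ if $|Y_i|\le\sigma n$. Thus $f_1(u_i^\pm)\le W_i$.

Now observe that
\[
\delta_n=(1-\beta)u_i^++\beta\,\frac{z_i}{\beta},\qquad
u_i^-=\frac1{1+\beta}\,\delta_n+\frac{\beta}{1+\beta}\Big(-\frac{z_i}{\beta}\Big),
\]
and that $|z_i/\beta|\le\beta\le\rho$ on $\mathcal B_i$. By Lemma~\ref{lem:stable}, on $\mathcal B_i$,
\[
f(u_i^-)-4B\beta W_i\le f(\delta_n)\le f(u_i^+)+4B\beta W_i .
\]
The same inequalities hold for $f_1$, which is a nondecreasing $1$-Lipschitz function of $f$. By independence, $E[f_1(u_i^\pm);\mathcal B_i]=P(\mathcal A_i)E[f_1(u_i^\pm)]$. Summing over $i$ and using (\ref{eq:Ai}) and (\ref{eq:Wi}), we get
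\begin{equation}\label{eq:jump}
nE[f_1(u_1^-)]-C\beta w\le E[f_1(\delta_n);\mathcal B]\le nE[f_1(u_1^+)]+C\beta w .
\end{equation}

\emph{Step 3: the other samples in $\Gamma_n$.} Since $f(\delta_n)\le\Phi(2\delta_n)$,
\[
f_1(\delta_n)\le(\Phi(2\delta_n)-J_n-1)^++(1+J_n)\ind_{\{|\delta_n|>4\sigma\}} .
\]
On $\Gamma_n$, the first term contributes at most $Cw^{3/2}$ by Lemma~\ref{lem:typical}. For the second, note that $\Phi(LY_i/n)\le1$ whenever $|Y_i|\le\sigma n$. We split $\mathcal B^c$ into two cases.

If $|Y_i|\le\sigma n$ for all $i$, then $1+J_n\le2$. For large $n$, $|\delta_n|>4\sigma$ implies $|S_n|>3\sigma n$. By Lemma~\ref{lem:dev}(iii), this case contributes at most $Cw^2$.

If some $|Y_i|>\sigma n$ but $\mathcal B$ fails, then $\mathcal A_i$ fails for every such $i$. Hence $1+J_n\le2\sum_iW_i\ind_{\mathcal A_i^c}$. By independence, (\ref{eq:Ai}) and (\ref{eq:Wi}), this case contributes at most $C\beta w$. Altogether,
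\begin{equation}\label{eq:rest}
0\le E[f_1(\delta_n);\mathcal B^c]\le C\beta w+E[f(\delta_n);\Gamma_n^c].
\end{equation}
The lemma follows by adding (\ref{eq:smooth}), (\ref{eq:jump}) and (\ref{eq:rest}), since $f_0(u_1^-)\le f_0(Y_1/t)\le f_0(u_1^+)$.
\end{proof}

\subsection{Lemma~\ref{lem:lower}: Lower Bounds without Condition~\ref{cond}}\label{sec:lower}
\begin{lemma}\label{lem:lower}
Under the standing assumptions alone, the following hold for every initialization.
\begin{itemize}
\item[(i)] For large $n$, $\ n\,g(3n)\le4r_n+\frac CnE[|Y|^2;|Y|\le n]$.
\item[(ii)] If $\red_U(n)=O(\ln n)$, then $E|Y|^2<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $t=n+n_0$ and $z_i=\delta_n-Y_i/t$, and let $n$ be so large that $2t\le3n$.

(i) Let $c_0=\min\{1,\inf_{|y|\ge1/3}F(y)\}>0$. Fix $u\in(0,\rho]$ with $1+4Bu\le(1+c_0)/(1+c_0/2)$. Let $\mathcal A_i$ now be the event that $|z_i|\le u$ and $|Y_j|\le n$ for all $j\ne i$. It is independent of $Y_i$. By Lemma~\ref{lem:dev}(ii) and $m(n)\to0$, it has probability at least $\frac12$ for large $n$.

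The point $Y_i/(2t)$ is the midpoint of $\delta_n$ and $-z_i$. So on $\mathcal A_i$, Lemma~\ref{lem:stable} gives
\[
1+F(Y_i/(3n))\le1+F(Y_i/(2t))\le(1+4Bu)(1+F(\delta_n)).
\]
If also $|Y_i|>n$, then $F(Y_i/(3n))\ge c_0$, and the choice of $u$ gives $F(\delta_n)\ge\frac12F(Y_i/(3n))$. The events $\mathcal A_i\cap\{|Y_i|>n\}$ are disjoint, so
\[
r_n\ge\frac n4E[F(Y/(3n));|Y|>n].
\]
On $\{|Y|\le n\}$, Lemma~\ref{lem:geometry}(iv) gives $F(Y/(3n))\le C|Y|^2/n^2$. This proves (i).

(ii) The hypothesis implies $r_n\le C/n$ along a subsequence. Fix a unit vector $a$, and let $\chi$ be the characteristic function of $\ip{a}{Y}$. By Lemma~\ref{lem:geometry}(iii),
\[
1-|\chi(1/t)|^n\le E[1-\cos\ip{a}{\delta_n}]\le Cr_n .
\]
Along the subsequence, therefore, $1-|\chi(1/t)|^2\le C/t^2$. The left side equals $E[1-\cos(\ip{a}{Y_1-Y_2}/t)]$. Fatou's lemma gives $E[\ip{a}{Y_1-Y_2}^2]<\infty$. By Jensen's inequality conditionally on $Y_1$, also $E[\ip{a}{Y}^2]<\infty$. As $a$ was arbitrary, (ii) follows.
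\end{proof}

\section{Proofs of Corollaries~\ref{cor:any} and~\ref{cor:poly}}\label{sec:proofcor}
Both proofs rest on an expansion of $G(n)$. Recall $T(n)$ from (\ref{eq:T}).

\begin{proposition}\label{prop:G}
If Condition~\ref{cond}(a) holds and $E|Y|^2<\infty$, then
\[
G(n)=\frac c2\ln n-\frac12E\big[Q\ln^+\min(|Y|,n)\big]+T(n)+\mathrm{const}+o(1).
\]
The expectation on the right is $o(\ln n)$. It converges if $E[|X|^2\ln^+|X|]<\infty$, and tends to infinity otherwise.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:geometry}(iv), for $i\ge2$,
\[
i\,E[F(Y/i);|Y|\le i]=\frac{c-E[Q;|Y|>i]}{2i}+O\big(i^{-2}E[|Y|^3;|Y|\le i]\big).
\]
The error terms have absolute sum at most $CE|Y|^2$. Next, the difference between $\sum_{2\le i<\min(|y|,n)}1/i$ and $\ln^+\min(|y|,n)$ is bounded uniformly in $y$ and $n$, and is eventually constant in $n$ for each $y$. Summing over $i$ and using dominated convergence gives the expansion. The last two statements follow from dominated and monotone convergence, because $I$ is positive definite.
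\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Let $0<\epsilon\le1$ and $V_\epsilon=\Phi(Y/(1+\epsilon))$. If $V_\epsilon>s\ge1$, then (\ref{eq:gauge}) and Lemma~\ref{lem:net} show that $\ip{l}{Y}>1$ for some $l\in\Lambda_{s,\epsilon}$. For $l=\theta/(s+\psi(\theta))$ this means $\ip{\theta}{Y}-\psi(\theta)>s$, which has $\mmstar$-probability at most $e^{-s}$. Hence
\begin{equation}\label{eq:nulltail}
\mmstar(V_\epsilon>s)\le C(s/\epsilon)^ke^{-s},\qquad\text{and so}\qquad E_{\mmstar}[e^{V_\epsilon/2}]\le C\epsilon^{-k}.
\end{equation}
We now use the change of measure that underlies the Donsker--Varadhan inequality. With $\zeta=\ln(dP/d\mmstar)$, we have $E[e^{V_\epsilon/2-\zeta}]\le C\epsilon^{-k}$. Jensen's inequality gives
\[
E[V_\epsilon]\le2D(P\|\mmstar)+2k\ln(1/\epsilon)+C .
\]
So (\ref{eq:simple}) holds, and with it Condition~\ref{cond}.

Suppose that the two further moment assumptions hold. We have $V_1\le2\zeta^++2(V_1/2-\zeta)^+$, and the last term has an exponential moment. Hence $E[V_1^2]<\infty$. For $i\ge4$, Lemma~\ref{lem:geometry}(ii) and convexity give $F(Y/i)\le\Phi(2Y/i)\le4V_1/i$. Therefore $T(n)\le C+4E[|Y|V_1]<\infty$, and the nondecreasing sequence $T(n)$ converges. By Proposition~\ref{prop:G}, $G(n)-\frac c2\ln n$ converges. Part~2 of Theorem~\ref{thm:main} transfers this to $\red_U(n)$. If $P\in\model$, then $\zeta=0$, $c=k$, and $X$ has all moments.
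\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $t\ge2$. If $|Y|\le t$, then $F(Y/t)\le C|Y/t|^2$ by Lemma~\ref{lem:geometry}(iv). If $|Y|>t$, then $F(Y/t)\le C|Y/t|^p$, by (\ref{eq:growth}) with $y=2Y/t$ and $\epsilon=1$. We use these bounds in (\ref{eq:vint}) for $t\ge2$, and (\ref{eq:growth}) directly for $1+\epsilon\le t\le2$. Since $p>1$, we get
\begin{equation}\label{eq:vpoly}
v(1+\epsilon)\le C\epsilon^{-q}(1+E|Y|^p)\qquad(0<\epsilon\le1).
\end{equation}
So $E|Y|^p<\infty$ implies (\ref{eq:simple}), and hence Condition~\ref{cond}. Furthermore,
\[
T(n)\le C\,E\Big[|Y|^p\sum_{2\le i<|Y|}i^{1-p}\Big]\le
\begin{cases}
C\,E|Y|^2&\text{if }p<2,\\
C\,E[|Y|^2\ln^+|Y|]&\text{if }p=2,\\
C\,E|Y|^p&\text{if }p>2 .
\end{cases}
\]
Thus $T(n)$ converges under the stated moment assumptions. The expansions follow from Proposition~\ref{prop:G} and part~2 of Theorem~\ref{thm:main}. A finite second moment is necessary for $\red_U(n)=O(\ln n)$ by Lemma~\ref{lem:lower}(ii). The criterion for (\ref{eq:formula}) then follows from (\ref{eq:second}) and the last statement of Proposition~\ref{prop:G}.
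\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{sec:proofregret}
By Lemma~\ref{lem:geometry}(iv) and dominated convergence, $i^2E[F(Y/i);|Y|\le i]\to c/2$. Since $T(n)$ increases to a finite limit $T(\infty)$,
\[
n\sum_{i\ge n}E[F(Y/i);|Y|>i]\le T(\infty)-T(n)\to0 .
\]
Together these give $n\sum_{i\ge n}g(i)\to c/2$. By (\ref{eq:vint}) and monotonicity of $g$, it follows that $t\,v(t)\to c/2$ as $t\to\infty$. In particular $w_n=O(1/n)$.

Suppose $d(j)<\infty$ for some $j$. For $n\ge j$, the average $S_n/n$ is the mean of the averages over all $j$-element subsets of the sample. Convexity of $\Phi$ and Lemma~\ref{lem:good} give, for large $n$,
\[
E[\Phi(S_n/n);\Gamma_n^c]\le E[\Phi(S_j/j)]\,e^{-\gamma n}=\frac{d(j)}je^{-\gamma n}.
\]
Apply Lemma~\ref{lem:one} with $f=\Phi$, $n_0=0$ and $\beta=w_n^{1/5}\to0$, and multiply by $n$:
\[
\frac{n\,v((1+\beta)n)}{1+\beta}-o(1)\le d(n)\le\frac{n\,v((1-\beta)n)}{1-\beta}+o(1).
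\]
Both bounds tend to $c/2$.\qed

\section{Conclusion and Future Work}
We have established two results for regular exponential families of any dimension.
\begin{enumerate}
\item The prequential ML code has logarithmic redundancy for all initializations exactly when Condition~\ref{cond} holds and $G(n)=O(\ln n)$. The redundancy is then $G(n)$ plus a convergent term. This decides when the formula of Gr\"unwald and de Rooij is valid.
\item Under the hypotheses of Theorem~\ref{thm:regret}, the gap between expected regret and redundancy tends to $c/2$ as soon as it is finite at one sample size.
\end{enumerate}
Two questions remain. First, our converse concerns small $n_0$. This suffices to characterize validity for all initializations, but for one fixed $n_0$ a weaker condition may be enough, and we have not determined it for general families. Second, we have not optimized the exponent $6/5$ in (\ref{eq:main}). It does not affect the logarithmic regime, but a better exponent would sharpen the approximation for very heavy tails.

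\end{document}
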